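# Strict feasibility without stable solvability in generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strict feasibility of a complementarity problem with a stably pseudomonotone upper hemicontinuous mapping is shown not to imply solvability under small constant perturbations. On every solid pointed closed convex cone in $\mathbb R^n$, $n\ge2$, there is a set-valued example, stably pseudomonotone with respect to the whole dual cone, for which half of the small perturbations have no solution. For single-valued hemicontinuous mappings, and a bounded set of translations that lies in the dual cone and meets its interior, the implication holds exactly when the translations span at least two dimensions modulo every face of the dual cone of codimension at least two.

2020 *Mathematics subject classification*: primary 90C33; secondary 49J40, 90C31.
*Keywords and phrases*: generalized complementarity problem, stably pseudomonotone mapping, strict feasibility, stable solvability.

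## 1. Introduction and preliminaries

In what follows, $n\ge2$ and $K\subset\mathbb R^n$ is a closed convex cone. Both $K$ and its dual cone $K^+=\{u\mid\langle u,x\rangle\ge0\text{ for all }x\in K\}$ are assumed to have interior points. Mappings $F$ are defined on $K$, have nonempty compact convex values in $\mathbb R^n$, and are *upper hemicontinuous*, that is, upper semicontinuous on every segment in $K$. A single-valued such mapping is called *hemicontinuous*.

The problem GCP$(F,K)$ asks for $x\in K$ and $x^*\in F(x)\cap K^+$ with $\langle x^*,x\rangle=0$. Equivalently, it asks for $x\in K$ and $x^*\in F(x)$ with $\langle x^*,y-x\rangle\ge0$ for all $y\in K$. It is *strictly feasible* if $F(K)$ meets $\operatorname{int}K^+$. It is *stably solvable* if the origin is an interior point of
$$\Sigma(F)=\{w\in\mathbb R^n\mid \mathrm{GCP}(F-w,K)\text{ has a solution}\}.$$

We call $F$ *pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$ whenever $x^*\in F(x)$ and $y^*\in F(y)$. It is *stably pseudomonotone* with respect to $U$ if $F-u$ is pseudomonotone for every $u\in U\cup\{0\}$. Faces of a cone are nonempty, and $\{0\}$ counts as a face of $K^+$.

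He and Ng [7, Theorem 2.3] proved that strict feasibility is equivalent to having a nonempty bounded solution set, provided that $F$ is stably pseudomonotone with respect to a sequence $\{u_m\}\subset\operatorname{int}K^+$ decreasing to zero. In the monotone theory of McLinden [8], which they extend, these two properties come together with stable solvability. The proof in [7] gives $u_m\in\Sigma(F)$ for large $m$. We determine when stable solvability can be added to their equivalence. For single-valued mappings the answer depends on the sequence.

**THEOREM 2.3.** *Let $U\subset K^+$ be bounded and meet $\operatorname{int}K^+$. The following are equivalent.*

(a) *GCP$(F,K)$ is stably solvable whenever it is strictly feasible and $F$ is single-valued, hemicontinuous and stably pseudomonotone with respect to $U$.*

(b) *Every face $Q$ of $K^+$ with $\dim Q\le n-2$ satisfies*
$$\dim\operatorname{span}(U\cup Q)\ge\dim Q+2.\tag{1}$$

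In the set-valued setting of [7], no sequence suffices.

**THEOREM 2.4.** *Let $p\in\operatorname{int}K$ be a unit vector. There is an upper hemicontinuous $F$ with nonempty compact convex values, single-valued and continuous off $p$, with the following properties. It is stably pseudomonotone with respect to $K^+$; GCP$(F,K)$ is strictly feasible and has $p$ as its only solution; and, for all sufficiently small $w$,*
$$w\in\Sigma(F)\iff\langle w,p\rangle\ge0.$$

Earlier stability results use other hypotheses. He [6] assumes that the perturbed mappings are themselves pseudomonotone. For continuous or upper semicontinuous mappings, degree theory is available and no translates are needed; see [1, Chapter 5] and [9]. Our examples are therefore necessarily discontinuous. The results of [4, 5] deduce monotonicity from large sets of translates. By [4], a full line suffices, so $K^+$ in Theorem 2.4 cannot be replaced by a set containing a line.

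Our sufficiency proof starts from Minty's classical limiting argument; compare the continuity results for pseudomonotone operators in [3]. The examples use the classical device, going back to Genocchi and Peano, of placing a discontinuity along a curve that every line avoids locally. The difficulty is to do so while keeping all the prescribed translates pseudomonotone.

**LEMMA 1.1.** *Let $u\in\mathbb R^n$. Suppose that, whenever $x,x+d\in K$, $d\ne0$ and $\langle x^*-u,d\rangle=0$ for some $x^*\in F(x)$, we have $\langle y^*-u,d\rangle>0$ for all small $\theta>0$ and all $y^*\in F(x+\theta d)$. Then $F-u$ is pseudomonotone.*

PROOF. The compact intervals $\Phi(\theta)=\langle F(x+\theta d)-u,d\rangle$ depend upper semicontinuously on $\theta\in[0,1]$. Suppose that $\Phi(0)$ meets $[0,\infty)$ and $\Phi(1)$ meets $(-\infty,0)$. Then $\Phi(\theta_1)\subset(-\infty,0)$ for some $\theta_1\in(0,1]$: take $\theta_1=1$ if $0\notin\Phi(1)$, and otherwise apply the hypothesis at $x+d$ in the direction $-d$. Let $\theta_0<\theta_1$ be the last point of $[0,\theta_1]$ at which $\Phi$ meets $[0,\infty)$. Upper semicontinuity gives $0\in\Phi(\theta_0)$, and the hypothesis then contradicts the choice of $\theta_0$. □

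**LEMMA 1.2.** *Let $Q$ be a closed convex cone, $0\in U\subset\mathbb R^n$, $f,v\in\mathbb R^n$ and $\lambda\ge0$. Suppose that every $d\in Q^+$ satisfies*
$$\langle v-\lambda u,d\rangle>0\ \Longrightarrow\ \langle f-u,d\rangle\ge0\qquad(u\in U).\tag{2}$$

(i) *For each $u\in U$, either $\lambda u-v\in Q$, or $f-u-\gamma(v-\lambda u)\in Q$ for some $\gamma\ge0$.*

(ii) *If (1) holds, then $\lambda f-v\in Q$.*

PROOF. (i) If $\lambda u-v\notin Q$, some $d\in Q^+$ has $\langle v-\lambda u,d\rangle>0$. By (2) and continuity, $\langle f-u,\cdot\rangle$ is nonnegative on $\{d\in Q^+\mid\langle v-\lambda u,d\rangle\ge0\}$. The multiplier rule under Slater's condition [10, Theorem 28.2] provides $\gamma$.

(ii) Let bars denote classes modulo $\operatorname{span}Q$. By (1), the points $\bar u$ do not lie on one affine line. If $\lambda=0$ and $-v\notin Q$, then (i) puts them all in $\bar f+\mathbb R\bar v$, which is impossible.

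If $\lambda>0$, we may assume $\lambda=1$. By (i), each $u$ satisfies $\bar u=\bar v$ or $\bar f-\bar v=(\gamma-1)(\bar v-\bar u)$. Hence $\bar f=\bar v$, since otherwise the points $\bar u$ would be collinear. Any $u$ with $\bar u\ne\bar v$ now has $\gamma=1$, so $f-v\in Q$. □

## 2. Main results

**PROPOSITION 2.1.** *Let $U\subset K^+$ meet $\operatorname{int}K^+$ and satisfy* (b). *Let $F$ be single-valued, hemicontinuous and stably pseudomonotone with respect to $U$. Then $x\mapsto\langle F(x),y-x\rangle$ is upper semicontinuous on $K$ for every $y\in\operatorname{int}K$.*

PROOF. We may assume $0\in U$. Let $x_j\to x$ in $K$ and put $f=F(x)$. Passing to a subsequence, assume that
$$\frac{(F(x_j),1)}{1+\|F(x_j)\|}\to(v,\lambda).\tag{3}$$
It suffices to prove that
$$\lambda f-v\in K^+\cap x^\perp.\tag{4}$$
Indeed, if $\lambda>0$, then (4) gives $\lim\langle F(x_j),y-x_j\rangle\le\langle f,y-x\rangle$. If $\lambda=0$, then $\|v\|=1$ and $\langle v,y-x\rangle<0$, so the limit is $-\infty$.

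Assertion (4) is trivial if infinitely many $x_j$ vanish. Otherwise, assume that $x_j/\|x_j\|\to p$, and write
$$x_j=t_jp+\rho_jb_j,\qquad b_j\perp p,\quad\|b_j\|=1,\quad t_j>0,\quad\rho_j\ge0.$$
Then $t_jp\to x$ and $\rho_j/t_j\to0$. If $\rho_j=0$ infinitely often, hemicontinuity gives $v=\lambda f$. So assume that $\rho_j>0$ and $b_j\to b$. Put $T=\operatorname{cl}(K+\mathbb Rp)$. Then $b\in T$ and $T^+=K^+\cap p^\perp$.

The vectors $d$ satisfying (2) form a closed cone, not necessarily convex. By pseudomonotonicity, (2) holds whenever there are test points $y_j\in K$ and numbers $r_j>0$ with
$$F(y_j)\to f,\qquad (y_j-x_j)/r_j\to d.\tag{5}$$

*First, (2) holds on $T$.* If $x=0$, take $y_j=t_jy$ and $r_j=t_j$ in (5), where $y\in K$. This gives $d=y-p$. If $x\ne0$, let $d\in K-x$ satisfy $\langle v-\lambda u,d\rangle>0$. For fixed $\theta\in(0,1]$ and large $j$, pseudomonotonicity gives
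$$\langle F(x+\theta d)-u,\,x+\theta d-x_j\rangle\ge0.$$
Let $j\to\infty$, divide by $\theta$, and let $\theta\to0$. In both cases the directions obtained generate $K+\mathbb Rp$.

*Next we find more test points.* By (b) with $Q=\{0\}$, we have $\dim\operatorname{span}U\ge2$. Also, $\langle\cdot,p\rangle$ does not vanish identically on $U$. Hence, for a dense set of $c\in\operatorname{int}T$, the functionals $\langle\cdot,p\rangle$ and $\langle\cdot,c\rangle$ are independent on $\operatorname{span}U$. Fix such a $c$. Since $c\in K+\mathbb Rp$, the points $y_j=t_jp+\rho_jc$ eventually lie in $K$. We claim that $F(y_j)\to f$.

Let $(v',\lambda')$ be a subsequential limit as in (3), formed with $y_j$. The preceding step applies to $y_j$, so $(v',\lambda')$ satisfies (2) on $T$. Testing $y_j$ against $(t_j+\sigma\rho_j)p$, where $\sigma\in\mathbb R$, gives (2) for $d=\sigma p-c$ as well. Thus (2) holds on the plane $\Pi=\operatorname{span}\{p,c\}$. By Lemma 1.2(ii) with $Q=\Pi^\perp$, the vector $q=\lambda'f-v'$ is orthogonal to $p$ and $c$.

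Choose $u\in U$ with $\langle f-u,p\rangle\ne0$. Apply Lemma 1.2(i) with $Q=T^+$, and take inner products with $p$. The first alternative forces $\lambda'=0$, and the second forces $\gamma\lambda'=1$. In either case $q\in T^+$. As $c\in\operatorname{int}T$ and $\langle q,c\rangle=0$, we get $q=0$. Since $\|v'\|+\lambda'=1$, this proves the claim.

*Finally,* use these $y_j$ and $r_j=\rho_j$ in (5). Then $(v,\lambda)$ satisfies (2) for $d=c-b$. By density it does so on the closed cone generated by $T-b$. This cone is $Q^+$, where $Q=T^+\cap b^\perp$. Now $Q$ is a face of the face $T^+$ of $K^+$, and $\dim Q\le n-2$. Lemma 1.2(ii) yields (4). □

In the constructions below, dots denote right derivatives at $\theta=0$ along $x+\theta d$, and primes denote derivatives of functions of one variable.

**LEMMA 2.2.** *Let $U\subset K^+$ be bounded and meet $\operatorname{int}K^+$. If* (b) *fails, there is a single-valued hemicontinuous $F$, stably pseudomonotone with respect to $U$, such that GCP$(F,K)$ is strictly feasible and uniquely solvable, but not stably solvable.*

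PROOF. Assume that $0\in U$, and let $Q$ be a face violating (b).

*Step 1: coordinates.* A hyperplane supporting $K^+$ at a relative interior point of $Q$ gives $p\in K\setminus\{0\}$ orthogonal to $Q$. Choose $e\in U\cap\operatorname{int}K^+$ and scale $p$ so that $\langle e,p\rangle=1$. Everything is invariant under an invertible linear change of the variable $x$, with the inverse transpose acting on values. We may therefore assume that $e=p$ and $\|p\|=1$. In particular, $p\in\operatorname{int}K^+$. Since (1) fails, every $u\in U$ has the form
$$u=sp+\tilde u,\qquad s=\langle u,p\rangle\ge0,\quad\tilde u\in\operatorname{span}Q.$$

The face $Q$ contains no interior point of $K^+\cap p^\perp$ relative to $p^\perp$, because $\dim Q\le n-2$. A supporting hyperplane within $p^\perp$ therefore gives a unit vector $b$, orthogonal to $p$ and $Q$, in $(K^+\cap p^\perp)^+=\operatorname{cl}(K+\mathbb Rp)$. Thus
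$$\operatorname{dist}(p+\sigma b,K)=o(\sigma)\qquad(\sigma\to0+).\tag{6}$$

Write $x=tp+y+z$, where $z\in\operatorname{span}Q$ and $y$ is orthogonal to $p$ and $Q$. If $x\in K$, then $z\in Q^+$. As $U$ is bounded, a large multiple $\nu$ of a relative interior point of $Q$ satisfies
$$\langle\nu-\tilde u,z\rangle\ge\|z\|\qquad(x\in K,\ u\in U).\tag{7}$$

*Step 2: the mapping.* Let $t_j=1-2^{-j}$, $I_j=(t_j,t_{j+1})$ and $I=\bigcup_{j\ge1}I_j$. Put $\psi(t)=(t-t_j)^2(t_{j+1}-t)^2$ on $I_j$, and $\psi=0$ off $I$. Then $\psi\le2^{-12}$, the function $\sqrt\psi$ is 1-Lipschitz, and $\psi'$ is Lipschitz.

Choose a function $\kappa$, positive on $I$ and zero elsewhere, such that $\sqrt\kappa$ is smooth and 1-Lipschitz and
$$\kappa\le\psi^4,\qquad\operatorname{dist}(tp+\kappa b,K)\le\kappa\psi^4\qquad(t\in I).\tag{8}$$
By (6), these inequalities hold on each compact subset of $I$ as soon as $\kappa$ is small enough there. We can thus obtain $\sqrt\kappa$ by summing a smooth partition of unity on $I$ with sufficiently small positive coefficients.

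Put $\mu=\kappa\psi$, so that $\sqrt\mu$ and $\mu'$ are Lipschitz. On $I$ put $\Lambda=\log(1/\psi)\ge1$. For $c>0$ the set $\{\psi\ge c\}$ is compact in $I$, so $1/\Lambda\to0$ as $\mu\psi^2\to0$. Hence there is a continuous concave nondecreasing function $\eta_1$ on $[0,\infty)$ with
$$\eta_1(0)=0,\qquad \eta_1(\mu\psi^2)\ge1/\Lambda\quad\text{on }I.$$
Replacing $\eta_1(r)$ by $\int_1^2\eta_1(\sigma r)\,d\sigma$, we may assume that it is $C^1$ for $r>0$. Set $\eta(r)=\eta_1(r)+\sqrt r$ and
$$P(x)=\max_{\|a\|\le1}\Big(\langle a,\psi y-\mu b\rangle-\tfrac12\mu\|a\|^2\Big),$$
$$N(x)=P(x)+\langle\nu,z\rangle,\qquad \Omega(x)=\int_0^{\|z\|}\eta(r)\,dr.$$

For $t\notin I$ we have $P=0$. For $t\in I$ we have $P=\mu H(y/\kappa-b)$, where $H$ is Huber's function: $H(a)=\|a\|^2/2$ if $\|a\|\le1$, and $H(a)=\|a\|-1/2$ otherwise. Moreover, $\|\nabla P\|\le\psi+|\psi'|\|y\|+2|\mu'|$ there, so $P$ is $C^1$ on $\mathbb R^n$. The function $\Omega$ is convex and $C^1$. By (7), $N\ge P+\|z\|$ on $K$.

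The functions maximized in $P$ vanish for $t\ge1$, and $K\cap\{t\le1\}$ is compact. Their gradients therefore have a common Lipschitz constant $A-1$ on $K$. Consequently
$$g(x)=\tfrac A2\|x-p\|^2+N(x)+\Omega(x)$$
is strongly convex on $K$.

Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty]$. For $x\in K$ with $t\in I_j$, define
$$h(x)=\varepsilon_j\chi(\varrho),\qquad\varrho=\frac{\log(\mu/N)}{\Lambda},$$
where $\varrho=\infty$ if $N=0$. Put $h=0$ for $t\notin I$. The numbers $\varepsilon_j\in(0,2^{-j-1})$ are strictly decreasing and will be chosen small in Step 4. The mapping is
$$F=\nabla g-hp.$$

*Step 3: hemicontinuity.* If $t\in I$ and $\varrho\ge1$, then $N\le\mu\psi$. Hence $\|y/\kappa-b\|\le1/2$ and $\|z\|\le\kappa$, so
$$\kappa/2\le\|y+z\|\le3\kappa.\tag{9}$$

The function $h$ is continuous where $t\in I$. Consider a line $x+\theta d$ through a point whose $t$-coordinate is not in $I$. Along it, $\kappa=O(\theta^2)$. On the other hand, $\|y+z\|$ either vanishes identically or is at least a positive multiple of $|\theta|$ for small $\theta$. By (9), $h=0$ near $x$ on this line. Thus $F$ is hemicontinuous.

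*Step 4: pseudomonotonicity.* We verify the hypothesis of Lemma 1.1. Let $u\in U$, $x,x+d\in K$, $d\ne0$ and $\langle F(x)-u,d\rangle=0$. If $h(x+\theta d)$ is constant for small $\theta\ge0$, strict convexity of $g$ suffices. We may therefore assume that $t\in I_j$ and $1\le\varrho\le2$. Then
$$\kappa^2\le\mu\psi^2\le N\le\mu\le\psi\le1.\tag{10}$$
Below, $C$ denotes positive constants that may depend on $j$, but not on $x,d,u$ or $\varepsilon_j$.

Both $P$ and $h$ are smooth near $x$. If $z=0$ and $\dot z\ne0$, then $\Omega$ contributes at least $\sqrt\theta\,\|\dot z\|^{3/2}$ to $\langle F(x+\theta d)-F(x),d\rangle$. The other terms are $O(\theta)$, so this case is settled.

Otherwise write $\dot z=\beta z/\|z\|+\zeta$ with $\zeta\perp z$, taking $\beta=0$ and $\zeta=0$ if $z=\dot z=0$. Put
$$E=\|d\|^2+\frac{\dot P^2}{N}+\frac{\beta^2+\|\zeta\|^2}{\sqrt N}+\frac{\|\zeta\|^2}{N\Lambda}.$$
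We shall prove that
$$\ddot g\ge E/C,\qquad \dot t\,\dot h\le C\varepsilon_jE.\tag{11}$$

With $a=y/\kappa-b$ and $Y=\mu a=\psi y-\mu b$, we have $P=\mu\|a\|^2/2$ and
$$\dot P=\mu\langle a,\dot a\rangle+\tfrac12\dot\mu\|a\|^2,\qquad
\ddot P=\mu\|\dot a\|^2+\langle a,\ddot Y\rangle-\tfrac12\ddot\mu\|a\|^2.$$
By the choice of $A$, and because $\dot\mu^2\le C\mu\|d\|^2$,
$$A\|d\|^2+\ddot P\ge\|d\|^2+\mu\|\dot a\|^2,\qquad
\dot P^2\le N\big(4\mu\|\dot a\|^2+C\|d\|^2\big).$$
If $z\ne0$, then $\|z\|\le N$, concavity of $\eta$, and $\eta(N)\ge\sqrt N+1/\Lambda$ give
$$\ddot\Omega=\eta'(\|z\|)\beta^2+\frac{\eta(\|z\|)}{\|z\|}\|\zeta\|^2
\ge\frac{\beta^2}{2\sqrt N}+\Big(\frac1{\sqrt N}+\frac1{N\Lambda}\Big)\|\zeta\|^2.$$
If $z=\dot z=0$, then $\ddot\Omega=0$. This proves the first inequality in (11).

For the second, put $D=A(1-t)+h+s\ge A2^{-j-1}$. The equation $\langle F(x)-u,d\rangle=0$ reads
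$$D\dot t=\dot P+\langle\nu-\tilde u,\dot z\rangle+\eta(\|z\|)\beta+A\langle y+z,d\rangle.$$
Also $\dot N=\dot P+\langle\nu,\dot z\rangle$. By (7), (9) and (10), we can write
$$D\dot t=c_1\beta+X_1,\qquad \dot N=c_2\beta+X_2,$$
where $1\le c_i\le C$ and
$$X_i^2\le C\big(\dot P^2+\|\zeta\|^2+N\|d\|^2\big)\le CE\min\{\sqrt N,N\Lambda\}.$$
The coefficient of $\beta^2$ in $D\dot t\,\dot N$ is at least $1$, so $D\dot t\,\dot N\ge-C(X_1^2+X_2^2)$. Therefore
$$\dot t\,\dot N\ge-CN\Lambda E,\qquad \dot t^2\le C\sqrt N\,E.$$
Now
$$\dot t\,\dot h=\varepsilon_j\chi'(\varrho)\left(-\frac{\dot t\,\dot N}{N\Lambda}+\Big(\frac{\mu'}\mu+\varrho\frac{\psi'}\psi\Big)\frac{\dot t^2}{\Lambda}\right).$$
Since $\sqrt\mu$ and $\sqrt\psi$ are Lipschitz, (10) gives $|\mu'/\mu|+|\psi'/\psi|\le C/\sqrt N$. This completes the proof of (11).

The right derivative of $\langle F(x+\theta d)-u,d\rangle$ at zero is $\ddot g-\dot t\dot h$. By (11), it is positive once $\varepsilon_j$ is small enough. With this choice for every $j$, Lemma 1.1 applies.

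*Step 5: the perturbed problems.* For $\tau\in\mathbb R$, let $x_\tau$ be the minimizer on $K$ of the strongly convex function
$$J_\tau(x)=\tfrac A2\|x-\tau p\|^2+N(x)+\Omega(x).$$
As $\nabla J_\tau=\nabla g-A(\tau-1)p$, the solutions of GCP$(F-\lambda p,K)$ are precisely the points $x_\tau$ for which
$$A(\tau-1)=\lambda+h(x_\tau).\tag{12}$$
If $\tau\ge0$ and $\tau\notin I$, then $J_\tau(\tau p)=0$, so $x_\tau=\tau p$ and $h(x_\tau)=0$.

Let $\tau\in I_j$, $\kappa_0=\kappa(\tau)$ and $\psi_0=\psi(\tau)$. We have $J_\tau(\tau p+\kappa_0b)=A\kappa_0^2/2$. The functions $J_\tau$, $\tau\in I$, are uniformly Lipschitz on bounded sets. Hence (8) gives $J_\tau(x_\tau)=O(\kappa_0\psi_0^4)$, uniformly in $\tau$. At $x_\tau$ it follows that
$$|t-\tau|=O(\sqrt{\kappa_0}\,\psi_0^2),\qquad N=O(\kappa_0\psi_0^4).$$
As $j\to\infty$, we have $\psi_0\to0$ uniformly. Since $\sqrt\kappa$ and $\sqrt\psi$ are 1-Lipschitz, eventually $t\in I_j$, and the ratios $\kappa(t)/\kappa_0$ and $\psi(t)/\psi_0$ tend uniformly to $1$. Thus eventually $N\le\kappa(t)\psi(t)^3=\mu(t)\psi(t)^2$. So there is $j_0$ such that
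$$h(x_\tau)=\varepsilon_j\qquad(\tau\in I_j,\ j\ge j_0).$$

For $j\ge j_0$ take $\lambda_j=A(t_{j+1}-1)-\varepsilon_j$. Equation (12) becomes
$$A(\tau-t_{j+1})=h(x_\tau)-\varepsilon_j.$$
Since $h\ge0$, this requires $\tau>t_j$. For $\tau\in I_j$, the left side is negative and the right side is zero. For $\tau\ge t_{j+1}$, the left side is nonnegative and the right side is negative. Hence $\lambda_jp\notin\Sigma(F)$, although $\lambda_j\to0$.

For $\lambda=0$, equation (12) forces $\tau\ge1$ and then $\tau=1$, so $p$ is the unique solution. Finally, $F(2p)=Ap+\nu\in\operatorname{int}K^+$. □

**THEOREM 2.3.** *For every bounded $U\subset K^+$ meeting $\operatorname{int}K^+$, conditions* (a) *and* (b) *of Section 1 are equivalent.*

PROOF. Lemma 2.2 shows that (a) implies (b). Assume (b), and let $F$ be as in (a), with $e=F(x_0)\in\operatorname{int}K^+$. Put $r=\langle e,x_0\rangle+1$ and consider the compact convex set $B=\{x\in K\mid\langle e,x\rangle\le r\}$. For each $w$, the sets
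$$B_y=\{x\in B\mid\langle F(x)-w,y-x\rangle\ge0\},\qquad y\in B\cap\operatorname{int}K,$$
are compact by Proposition 2.1. Every convex combination of $y_1,\dots,y_k$ belongs to some $B_{y_i}$. By Fan's lemma [2], compact sets with this covering property have a common point $x_w$. By density,
$$\langle F(x_w)-w,y-x_w\rangle\ge0\qquad(y\in B).\tag{13}$$

Let $x$ be a cluster point of $x_w$ as $w\to0$. Proposition 2.1 gives $\langle F(x),y-x\rangle\ge0$ for $y\in B\cap\operatorname{int}K$, and hence for $y=x_0$. Pseudomonotonicity then gives $\langle e,x\rangle\le r-1$. Thus $\langle e,x_w\rangle<r$ for all small $w$. For these $w$, convexity extends (13) to all $y\in K$, so $w\in\Sigma(F)$. □

**THEOREM 2.4.** *Let $p\in\operatorname{int}K$ be a unit vector. There is an upper hemicontinuous $F$ with nonempty compact convex values, single-valued and continuous off $p$, with the following properties. It is stably pseudomonotone with respect to $K^+$; GCP$(F,K)$ is strictly feasible and has $p$ as its only solution; and a sufficiently small $w$ lies in $\Sigma(F)$ if and only if $\langle w,p\rangle\ge0$.*

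PROOF. Take orthogonal coordinates with $p=(0,1)\in\mathbb R^{n-1}\times\mathbb R$, and write $x=p+(y,t)$. Let $K$ contain the closed ball of radius $r\in(0,1]$ about $p$. Then every $u=(\hat u,u_n)\in K^+$ satisfies $u_n\ge r\|\hat u\|$. Put $M=3/r$, fix a unit vector $b\in\mathbb R^{n-1}$, and define
$$\kappa(t)=\frac{t^2}{2M(1+t^2)},\qquad\mu(t)=\frac{t^3}{1+t^2},\qquad
\Psi(x)=(y-\kappa b,\mu),\qquad R=\|\Psi\|.$$
We have $|\kappa'|\le1/(2M)$, $\ |\kappa|,|\mu|\le|t|$, $\ \mu'\ge0$ and $(\mu')^2\le9|\mu|$. Off $p$, write $\Psi/R=(a,\alpha)$.

Choose $A$ so large that $\|\ddot\Psi\|\le(A-1)\|d\|^2$ and $|\kappa'|+|\mu'|\le(A-1)|t|$ everywhere. Put
$$g=R+\tfrac A2\|x-p\|^2.$$
Since $R=\max_{\|\xi\|\le1}\langle\xi,\Psi\rangle$, the function $g-\frac12\|\cdot\|^2$ is convex. Moreover, $g$ is smooth off $p$, and $\partial g(p)=\{(a,0)\mid\|a\|\le1\}$. For a small $\varepsilon>0$, set
$$h=\varepsilon\max\{0,-2\alpha-1\}\ \text{ off }p,\qquad h(p)=0,\qquad F=\partial g-hp.$$
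On each line through $p$, the function $R$ vanishes to order at most two and $\mu$ to order at least three. Thus $\alpha\to0$, and $h=0$ near $p$ on that line. It follows that $F$ is upper hemicontinuous.

We apply Lemma 1.1 to $u\in K^+$. Let $x,d$ be as in its hypothesis. If $x=p$ or $\alpha>-1/2$, then $h=0$ near $x$ on the line, and strict convexity of $g$ suffices. Assume that $\alpha\le-1/2$. Then $t<0$, $R\le2|\mu|$ and $\|y\|\le3|t|$. Put
$$\delta=\dot y-\kappa'\dot t\,b,\qquad k=Ay-\hat u,\qquad D=h+u_n+A|t|.$$
Then $\|k\|\le MD$, and $\langle F(x)-u,d\rangle=0$ becomes
$$\big(D-\kappa'\langle k,b\rangle\big)\dot t=\dot R+\langle k,\delta\rangle.$$
The coefficient on the left is at least $D/2$. Hence $\dot t\dot R\ge-2M\|\delta\||\dot R|$.

Let $\omega$ be the component of $\dot\Psi=(\delta,\mu'\dot t)$ orthogonal to $\Psi$. We have $\|\alpha\delta-\mu'\dot t\,a\|\le\|\omega\|$, so $\|\delta\|\le2\|\omega\|+2|\mu'\dot t|$. Also $|\dot R|\le\|\delta\|+|\mu'\dot t|$. Since $(\mu')^2\le9R$, we obtain
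$$\dot t\dot R\ge-C\big(\|\omega\|^2+R\|d\|^2\big),$$
where $C$ depends only on $M$.

Now $\dot h$ is $0$ or $-2\varepsilon\dot\alpha$, and $\dot t\dot\alpha=(\mu'\dot t^2+|\alpha|\dot t\dot R)/R$. Therefore
$$\dot t\dot h\le2C\varepsilon\big(\|\omega\|^2/R+\|d\|^2\big).$$
On the other hand,
$$\ddot g=\|\omega\|^2/R+\langle\Psi/R,\ddot\Psi\rangle+A\|d\|^2\ge\|\omega\|^2/R+\|d\|^2.$$
If $2C\varepsilon<1$, then $\ddot g-\dot t\dot h>0$. So $F-u$ is pseudomonotone for every $u\in K^+$.

Since $0\in\partial g(p)$ and $ht\le0$, every $x^*\in F(x)$ satisfies $\langle x^*,x-p\rangle\ge\|x-p\|^2$. Any solution $x$ of GCP$(F-w,K)$ thus has $\|x-p\|\le\|w\|$. In particular, $p$ is the unique solution for $w=0$. If $\|w\|<r$, every solution lies in $\operatorname{int}K$ and satisfies $w\in F(x)$. Off $p$,
$$\nabla g=\big((1+AR)a+A\kappa b,\ \ At+\alpha\mu'-\kappa'\langle a,b\rangle\big).$$
Hence the last coordinate of every subgradient of $g$ has the sign of $t$ and absolute value at least $|t|$.

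Let $\|w\|<r$ and $w_n\ge0$. By strong convexity, $w\in\partial g(x)$ for some $x$ with $\|x-p\|\le\|w\|$. Here $t\ge0$, so $h=0$ and $w\in F(x)$. Thus $w\in\Sigma(F)$. Taking $w\in\operatorname{int}K^+$ also proves strict feasibility.

Finally, suppose that $w\in F(x)$ and $w_n<0$. The last coordinate gives $t<0$, $|t|\le\|w\|$ and $h\le\|w\|$. The other coordinates give $\|a\|\le(1+A)\|w\|$. For small $w$ this forces $\alpha\le-3/4$, and hence $h\ge\varepsilon/2>\|w\|$, a contradiction. □

Two examples show what (b) requires on the standard cones. In both, $U\subset\operatorname{int}K^+$ is nonempty and bounded. Since (1) passes from a face to its subfaces, it need only be checked on the maximal faces of dimension at most $n-2$.

**EXAMPLE 1.** Let $K=\mathbb R^n_+$. The faces to be checked are those on which two coordinates vanish. Hence (a) holds exactly when no two coordinates have a constant ratio on $U$. The two vectors $(1,\dots,1)$ and $(1,2,\dots,n)$ suffice. The set of all positive vectors of norm at most one whose first two coordinates agree does not, although it spans a hyperplane. Since (b) always holds when $U$ spans $\mathbb R^n$, the least dimension of $\operatorname{span}U$ that guarantees (a) on every cone is exactly $n$.

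**EXAMPLE 2.** For the Lorentz cone with $n\ge3$, the faces to be checked are the boundary rays. Every two-dimensional subspace meeting the interior contains such a ray. Hence (a) holds exactly when $\dim\operatorname{span}U\ge3$.

For the positive semidefinite real symmetric matrices of order $k\ge2$, the faces to be checked are $\{X\succeq0\mid Xv=0\}$ with $v\ne0$. The span of such a face is the kernel of $X\mapsto Xv$. Fix $u_0\in U$. Then (a) holds exactly when the matrices $u_0^{-1}u$, $u\in U$, have no common real eigenvector. Such an eigenvector always exists if $U$ has two elements. None exists if $U$ consists of the identity, a diagonal matrix with distinct positive entries, and a positive definite matrix without zero entries.

On both cones, therefore, three suitable translates guarantee stable solvability of strictly feasible single-valued problems, and two never do.
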